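# Exact Rounding and Global Optimality for Semicontinuous Optimization Arising from FLASH Radiotherapy

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLASH radiotherapy reaches ultra-high dose rates by requiring each proton spot to be either switched off or heavier than a threshold $\alpha$. The resulting planning problem is nonconvex, and the convergence theory of existing algorithms gives only stationary points. We identify a quantity that governs its global solvability, the *leverage* of a spot. If the leverages are below an absolute constant, a nonnegative plan can be converted, in deterministic polynomial time, into a deliverable plan with exactly the same doses and dose rates, or with prescribed voxelwise tolerances. The constant does not depend on the dose matrix or its dimensions. This gives global optimality guarantees with every constraint enforced. The threshold has the right order: mean leverage at most $1$ is generically necessary, and the problem is NP-hard at leverage $3$. For Gaussian beams we deduce that the best possible dose error inside a field is $\exp(-\Theta(N))$, where $N$ is proportional to the dose divided by the dose rate.

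**Keywords.** Nonconvex optimization · semicontinuous variables · leverage scores · discrepancy · FLASH radiotherapy

**AMS subject classifications.** 90C11 · 90C26 · 90C60 · 90C90

## 1 Introduction

### 1.1 Background

A scanned proton treatment is a superposition of narrow beams, called spots. FLASH radiotherapy delivers it at 40 Gy/s or more in order to spare normal tissue. The machine must dwell on each spot for a minimum time $t$, so a high beam current forces a large minimum spot weight $\alpha$. This is the minimum monitor unit (MMU) constraint. Joint planning of dose and dose rate [10] leads to the problem studied by Bian, Liu, Zhang, Gao and Cai [5]:

$$
\min_x \|Ax-b\|\quad\text{s.t.}\quad x\in C_\alpha:=\big(\{0\}\cup[\alpha,\infty)\big)^n,\qquad Qx\ge u. \tag{1}
$$

Here $A$ maps spot weights to doses and $b$ is the prescription. The system $Qx\ge u$ collects the dose constraints $Bx\ge\mu_d$ and the dose rate constraints $\frac{\alpha}{t}(B\circ B)x\ge\mu_{dr}Bx$, where $B$ is the dose matrix of a region of interest.

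The set $C_\alpha$ consists of $2^n$ separated pieces. Every piece that meets $\{Qx\ge u\}$ contains a local minimizer of (1), so stationarity says little about the quality of a plan. This motivates the question studied here: how much plan quality does the MMU constraint cost, and can a plan that pays no more be found efficiently?

### 1.2 Model and Algorithm

Stack $A$ and $Q$ into a matrix $K\in\mathbb R^{m\times n}$ with columns $k_j$. Given a plan $x\ge0$ and tolerances $\rho\in\mathbb R^m_+$, we consider the problem

$$
\text{find } z\in C_\alpha\quad\text{such that}\quad |K(z-x)|\le\rho\ \text{ entrywise}. \tag{2}
$$

The matrix is arbitrary, and any tolerance may be zero. The model therefore also covers portfolios with buy-in thresholds and quadrature rules whose weights must not be small.

Our method splits the light spots into two copies of half the weight. In one copy, each of the smallest weights is doubled or deleted. The other copy cancels the resulting error exactly by a least-squares correction, and then the roles are exchanged. Below, $\kappa$ is an absolute constant fixed in (A.4).

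> **Algorithm 1. Exact Spot Doubling (ESD)**
>
> **Step 0.** Let $J=\{j:0<x_j<2\alpha\}$, and return $x$ if $J=\emptyset$. Put $a_j=2\alpha k_j$. List as $d_1,d_2,\dots$ the vectors $\rho_r\mathbf e_r$ ($1\le r\le m$) and $(x_i-\alpha)k_i$ ($x_i\ge2\alpha$). Define
> $$G(\omega)=\sum_{j\in J}\omega_ja_ja_j^\top+\kappa^2\sum_l d_ld_l^\top .$$
> Set $\omega^1=\omega^2=x_J/(4\alpha)$, $\theta=0$ and $\delta=\min_{j\in J}x_j/(2\alpha)$.
>
> **Step 1.** First with $(\omega,\omega')=(\omega^1,\omega^2)$ and then with $(\omega,\omega')=(\omega^2,\omega^1)$, do the following. Let $S=\{j:0<\omega_j<\delta\}$. Choose $y\in\{\pm1\}^S$ by applying Lemma 2.3 to the data (A.6). Compute $f=G(\omega')^\dagger\sum_{j\in S}y_j\omega_ja_j$, and set
> $$\omega_j\leftarrow(1+y_j)\omega_j\ \ (j\in S),\qquad \omega'_i\leftarrow(1-\langle a_i,f\rangle)\,\omega'_i,\qquad \theta_l\leftarrow\theta_l-\kappa^2\langle d_l,f\rangle .$$
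>
> **Step 2.** Set $\delta\leftarrow3\delta/2$. If $\delta<1$, go to Step 1. Otherwise return $z$, where $z_J=2\alpha(\omega^1+\omega^2)$, $z_i=x_i+\theta_l(x_i-\alpha)$ if $d_l$ is the vector attached to spot $i$, and $z_i=0$ if $x_i=0$.

### 1.3 Related work

Bian et al. [5] apply a stochastic version of Davis–Yin splitting [8] to (1). They replace the constraint $Qx\ge u$ by a smooth penalty and study convergence to stationary points. Yurtsever, Mangalick and Sra [19] keep two hard constraints but need both to be convex. Coordinate descent [7] and matching pursuit [20] have been developed for the MMU constraint. We know of no global guarantee for these methods on (1).

Two general tools give global information. Carathéodory and Shapley–Folkman arguments [2] preserve $Kx$ but may leave $m$ weights in $(0,\alpha)$. Discrepancy theory removes all such weights but changes $Kx$. Its strongest form combines [14] with the recent algorithmic solution of the Komlós problem by Guo, Fang and Lu [12], and gives $\|K(z-x)\|_\infty=O(\alpha\max_j\|k_j\|)$. That argument rounds to multiples of $\alpha$, which cannot give zero error even for a single row of ones.

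The case $\rho=0$ of (2) is a quadrature problem. Positive exact rules on random nodes are studied in [4, 16, 17], and least-squares correction of the weights is standard in that literature. Independent sampling necessarily loses a factor $\log m$, because it must hit each of $m$ disjoint groups. Rules of optimal size with equal weights are known in special geometries such as spheres [6]. To our knowledge, no dimension-free lower bound on all the weights was known for general $K$.

Our proof uses repeated halving, as in [14, 18], together with the Kadison–Singer theorem of Marcus, Spielman and Srivastava [15]. Polynomial-time algorithms for that theorem are given in [3, 9, 13]. We need one signing that satisfies the Kadison–Singer and Komlós bounds at once, and we obtain it by combining ideas from [9] and [12].

### 1.4 Contributions

1. We prove that ESD solves (2) whenever the light spots have leverage at most an absolute constant $c_0$ (Theorem 3.1). The same statement covers exact delivery and the Komlós-type error bound above.

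2. We derive global optimality guarantees for (1) with all constraints enforced (Theorem 3.2). We show that constant leverage is the correct threshold, both for existence and for efficient computation (Theorem 3.3).

3. For Gaussian beams we determine the trade-off between dose accuracy and dose rate, up to the constant in the exponent (Theorem 4.1).

**Notations and paper organization.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, $\dagger$ for the pseudoinverse and $\mathbf 1$ for the vector of ones. Running time counts arithmetic operations, square roots and comparisons of real numbers. Section 2 introduces our tools, Section 3 states the main results, Section 4 treats Gaussian beams and Section 5 concludes. All proofs are in Appendix A.

## 2 Notation and preliminaries

### 2.1 Spot leverage

The following is a weighted ridge leverage score [1].

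**Definition 2.1 (Leverage).** Let $M(x,\rho)=\alpha\sum_ix_ik_ik_i^\top+\operatorname{diag}(\rho)^2$. The leverage of spot $j$ is

$$
\ell_j(x,\rho)=\inf\{\ell\ge0:\ \alpha^2k_jk_j^\top\preceq\ell\,M(x,\rho)\}.
$$

If $x_j>0$, then $\ell_j=\alpha^2k_j^\top M(x,\rho)^\dagger k_j$, so it is computed by solving a linear system. Leverage is small when a spot can be imitated, within the tolerances, by spreading its weight over many others.

**Lemma 2.2.** (i) If $k_j=\sum_i\xi_ik_i+\Delta$, then, with the convention $0/0=0$,

$$
\ell_j(x,\rho)\le\alpha\sum_i\frac{\xi_i^2}{x_i}+\alpha^2\sum_r\frac{\Delta_r^2}{\rho_r^2}.
$$

In particular $\ell_j\le\alpha/x_j$.

(ii) If $x>0$, then $\sum_jx_j\ell_j(x,0)=\alpha\operatorname{rank}K$.

### 2.2 Balanced signs

The signs in ESD have two tasks. They must keep every coordinate of the correction small. They must also preserve $G(\omega)$, so that the surviving spots can make later corrections.

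**Lemma 2.3.** Let $v_1,\dots,v_n\in\mathbb R^m$ satisfy $\sum_jv_jv_j^\top\preceq I$ and $\|v_j\|^2\le\tau$. Let $U\in\mathbb R^{n'\times n}$ have all rows and columns of norm at most $1$. A deterministic algorithm finds, in time polynomial in $m,n,n'$, signs $y\in\{\pm1\}^n$ such that

$$
\Big\|\sum_jy_jv_jv_j^\top\Big\|\le C_1\sqrt\tau,\qquad\|Uy\|_\infty\le C_1,\qquad C_1=4205 .
$$

## 3 Global analysis

### 3.1 Exact delivery

**Theorem 3.1.** There is an absolute constant $c_0>0$ with the following property. Let $K\in\mathbb R^{m\times n}$, $\alpha>0$, $x\ge0$ and $\rho\ge0$ satisfy

$$
\ell_j(x,\rho)\le c_0\qquad\text{whenever }0<x_j<2\alpha. \tag{3}
$$

Then ESD returns $z\in C_\alpha$ with $\operatorname{supp}z\subseteq\operatorname{supp}x$ and $|K(z-x)|\le\rho$. In particular, $Kz=Kx$ if $\rho=0$. The running time is polynomial in $m$, $n$ and $\log(2+\alpha/x_{\min})$, where $x_{\min}$ is the smallest positive entry of $x$.

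**Remark.** The theorem applies to every instance. Taking $\xi=0$ in Lemma 2.2 shows that $\rho_r=c_0^{-1/2}\alpha\max_j\|k_j\|$ always satisfies (3), which recovers the Komlós-type bound. When spots overlap, far smaller tolerances qualify. In Section 4 they are exponentially smaller.

**Remark.** Let $\phi_1,\dots,\phi_m$ be orthonormal functions on a finite probability space, with $\sum_k\phi_k^2\le\Lambda$ pointwise. Theorem 3.1 gives a quadrature rule that is exact on their span and has *every* weight at least $c_0/\Lambda$. This is a quantitative form of the Carathéodory–Tchakaloff theorem.

### 3.2 Global optimality

Let $x^*$ minimize $\|Ax-b\|$ over the polyhedron $\{x\ge0:Qx\ge u\}$, and let $v^*$ be the minimum. Then $v^*$ is a lower bound for (1). Split tolerances as $\rho=(\rho_A,\rho_Q)$.

**Theorem 3.2.** (i) Suppose $x^*$ satisfies (3) with $\rho=(\rho_A,Qx^*-u)$. Then ESD returns a feasible point $z$ of (1) with $\|Az-b\|\le v^*+\|\rho_A\|$. If $\rho_A=0$, then $z$ is a global minimizer of (1).

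(ii) Make no assumption on $x^*$. Suppose some plan $\bar x\ge0$ and some $\rho\ge0$ satisfy $Q\bar x\ge u+\rho_Q$ and $\bar\ell:=\max_{1\le j\le n}\ell_j(\bar x,\rho)\in(0,c_0]$. Put $\vartheta=\sqrt{\bar\ell/c_0}$. Then ESD, applied to $(1-\vartheta)x^*+\vartheta\bar x$ with tolerances $\vartheta\rho$, returns a feasible point $z$ of (1) with

$$
\|Az-b\|\le v^*+\vartheta\big(\|A\bar x-b\|+\|\rho_A\|-v^*\big).
$$

If $\rho=0$, the same holds with $\vartheta=\bar\ell/c_0$.

Thus one reference plan of small leverage bounds the relaxation gap of (1), with a factor $\vartheta$ that does not depend on the numbers of spots and voxels.

### 3.3 Sharpness

**Theorem 3.3.** (i) Let $K$ be any matrix whose row space contains $\mathbf 1^\top$, so that $Kx$ determines the total weight. For almost every $x>0$, if $Kz=Kx$ has a solution $z\in C_\alpha$, then

$$
\frac{\sum_jx_j\ell_j(x,0)}{\sum_jx_j}\le1 .
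$$

(ii) Deciding whether $Kz=Kx$ has a solution $z\in C_\alpha$ is NP-hard, even when $\max_j\ell_j(x,0)\le3$.

**Remark.** For every matrix in (i) and every generic plan whose leverages are comparable with one another, Theorems 3.1 and 3.3 determine the largest exactly deliverable $\alpha$ up to a constant factor.

## 4 FLASH proton radiotherapy with Gaussian beams

### 4.1 Problem background

Consider a plane perpendicular to the beam, with the beam width as the unit of length. A unit spot at $s$ deposits the dose $\varphi(p-s)$ at $p$, where $\varphi(p)=e^{-\|p\|^2/2}$. For a finitely supported plan $x=(x_s)$ put

$$
D_\nu[x](p)=\sum_sx_s\varphi(p-s)^\nu,\qquad\nu=1,2 .
$$

The dose is $D_1$, and the dose rate constrained in (1) is $\frac\alpha tD_2/D_1$. A uniform field with weight $N\alpha$ per unit area has dose $2\pi N\alpha$ and dose rate $\alpha/(2t)$. Hence

$$
N=\frac{\text{dose}}{4\pi t\cdot\text{dose rate}} .
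$$

### 4.2 Dose accuracy versus dose rate

**Theorem 4.1.** There are absolute constants $c,C>0$ such that the following hold for all $N\ge1$ and $\alpha,h>0$.

(i) Let $x\ge0$ be any finitely supported plan on the grid $h\mathbb Z^2$. Let $r(p)$ be the distance from $p$ to $\{s\in h\mathbb Z^2:x_s<N\alpha h^2\}$. There is $z\in C_\alpha$ with $\operatorname{supp}z\subseteq\operatorname{supp}x$ such that

$$
\big|D_\nu[z](p)-D_\nu[x](p)\big|\le C\alpha\,e^{-c\min\{N,\,r(p)^2\}}\qquad(p\in\mathbb R^2,\ \nu=1,2).
$$

(ii) Let $z$ be any finite plan with arbitrary spot positions and nonzero weights at least $\alpha$. For every spot $s_0$ that it uses,

$$
\int\big|D_1[z](p)-2\pi N\alpha\big|\,\varphi(p-s_0)\,dp\ge\alpha e^{-200N}.
$$

**Remark.** Take $x_s=N\alpha h^2\le\alpha$ on a large disc. By Poisson summation, its dose at depth $\sqrt N$ or more inside the disc is $2\pi N\alpha(1+O(e^{-c'N}))$ for some $c'>0$. So (ii) shows that the exponent in (i) has the best possible order. For such a flat field a coarse lattice of spots already attains this order. The content of (i) is that it holds for every field shape and every modulation above the level $N\alpha$. Independent rounding, by comparison, has error of order $\alpha\sqrt N$ on a flat field with $x_s\le\alpha/2$.

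## 5 Conclusion

Below a constant leverage, the nonconvex MMU constraint can be met at no cost in dose or dose rate, and a suitable plan can be computed in polynomial time. At a larger constant the problem is NP-hard. For Gaussian beams, the unavoidable error inside a field is exponentially small in the ratio of dose to dose rate. These results are theoretical. The proof gives only $c_0\approx3\cdot10^{-23}$ and a running time of high degree, and we have not tested ESD on patient data. Finding the best constant and a practical choice of signs remains open.

## A Proofs of main theorems

### A.1 Basic lemmas

*Proof of Lemma 2.2.* For (i) we may assume the right side is finite. For every $f\in\mathbb R^m$,

$$
\alpha\langle k_j,f\rangle=\sum_i\xi_i\sqrt{\alpha/x_i}\cdot\sqrt{\alpha x_i}\langle k_i,f\rangle+\sum_r\frac{\alpha\Delta_r}{\rho_r}\cdot\rho_rf_r .
$$

The Cauchy–Schwarz inequality gives the claim. For (ii), with $M=M(x,0)$, we have $\sum_jx_j\ell_j=\alpha\operatorname{tr}(M^\dagger M)=\alpha\operatorname{rank}K$. ∎

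The next trace argument is standard; compare [12, Lemma 4.4].

**Lemma A.1.** Let $\mathcal Q,\mathcal D\succeq0$ be quadratic forms in at most $N$ variables, with $\mathcal D$ diagonal and $\mathcal Q_{jj}\le\mathcal D_{jj}/10$ for all $j$. Then $\mathcal Q\le\mathcal D$ on a subspace of codimension at most $N/10$.

*Proof.* A variable with $\mathcal D_{jj}=0$ appears in neither form, so assume $\mathcal D\succ0$. The matrix $\mathcal D^{-1/2}\mathcal Q\mathcal D^{-1/2}\succeq0$ has trace at most $N/10$. Hence at most $N/10$ of its eigenvalues exceed $1$. ∎

### A.2 Proof of Lemma 2.3

We construct an energy function that has no approximate local minimizer until every sign is decided. Its row part, including the removal of dominant entries, is adapted from [12]. Its matrix part is an explicit variant of the concave reserves in [9]. The notation of this subsection is local.

**Reductions.** Put $\beta=2500$, $L=420$ and $R=\sqrt{8\beta\tau}$. Every signing satisfies $\|\sum y_jv_jv_j^\top\|\le\min\{1,n\tau\}$, which is at most $R$ if $R>1$ or $\tau<n^{-2}$. In these cases replace the $v_j$ by $0$ and $\tau$ by $1/(8\beta)$. Thus we may assume $1/n\le R\le1$.

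Set to zero all entries with $|U_{rj}|\le1/n$. This changes each $(Uy)_r$ by at most $1$. Append the negative of every row. It now suffices to bound $Uy$ from above, and the columns have squared norm at most $2$.

**The energy function.** A state consists of:

- a vector $y\in(-1,1)^n$ and a set $V$ of free indices;
- for each $\sigma\in\{+,-\}$, a vector $w^\sigma\in\mathbb R^n_+$ and a set $V_\sigma\subseteq V$;
- for each row $r$, a set $E_r\subseteq V$ and an offset $o_r$.

The variables are $y_j$ for $j\in V$ and $w_j^\sigma$ for $j\in V_\sigma$. Define

$$
W_\sigma=RI+\sum_{j=1}^n(w_j^\sigma-1)v_jv_j^\top,\qquad q_j^\sigma=v_j^\top W_\sigma^{-1}v_j,
$$

$$
g_j^\sigma=1+\sigma y_j-w_j^\sigma-\beta q_j^\sigma\sqrt{w_j^\sigma},\qquad\Psi_\sigma=\operatorname{tr}W_\sigma^{-1}+\sum_{j\in V_\sigma}\frac1{g_j^\sigma}.
$$

For each row with $E_r\ne\emptyset$, let $\mu_r=(\sum_{j\in E_r}U_{rj}^2)^{1/2}$. Let $p_r\in\mathbb R^V$ have entries $U_{rj}^2$ on $E_r$ and $0$ elsewhere. With sums over these rows only, define

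$$
s_r=2L+3-o_r-\sum_{j\in E_r}U_{rj}y_j-L\Big(\mu_r+\frac1{\mu_r}\sum_{j\in E_r}U_{rj}^2(1-y_j^2)\Big),
$$

$$
T=\sum_rs_r^{-4}p_rp_r^\top,\qquad Z=\big(\tfrac1{10}I-T\big)^{-1},\qquad\Theta=\mathbf 1^\top Z\mathbf 1 .
$$

The state is *admissible* if $W_\sigma\succ0$, $w_j^\sigma>0$ and $g_j^\sigma>0$ for $j\in V_\sigma$, all $s_r>0$, and $T\prec I/10$. Its energy is the following sum of nonnegative terms:

$$
\Phi=\Psi_++\Psi_-+\Theta+\sum_{j\in V}(1-y_j^2)+\sum_\sigma\sum_{j\in V_\sigma}\big(4-(w_j^\sigma)^2\big).
$$

Start from $y=0$, $V=V_\pm=\{1,\dots,n\}$, $w_j^\sigma=1-R/2$, $E_r=\{j:U_{rj}\ne0\}$ and $o_r=0$. Then $W_\sigma\succeq RI/2$, so $q_j^\sigma\le2\tau/R$ and $g_j^\sigma\ge R/4$. Also $s_r\ge3$, so the row sums of $T$ are at most $2/81<1/20$. This state is admissible, and

$$
\Phi\le\Phi_0:=4mn+8n^2+29n .
$$

**Cleanup.** Let $\eta=1/(\beta\Phi_0^5)$. A state is *clean* if none of the following rules applies.

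- (C1) If $j\in V$ and $|y_j|\ge1-1/n$, delete $j$ from $V$, $V_\pm$ and all $E_r$.
- (C2) If $j\in E_r$ and $|U_{rj}|>\mu_r/(2L)$, delete $j$ from $E_r$.
- (C3) If $j\in V_\sigma$ and $w_j^\sigma\le\eta$, set $w_j^\sigma=0$ and delete $j$ from $V_\sigma$.

Whenever $j$ leaves $E_r$, we add $U_{rj}y_j$ to $o_r$.

**Lemma A.2.** Applied to an admissible state with $\Phi\le\Phi_0$, each rule preserves admissibility and does not increase $\Phi$.

*Proof.* Suppose $j$ leaves $E_r$. The quantity $o_r+\sum_{E_r}U_{rk}y_k$ does not change. If $E_r$ becomes empty, the row drops out of $T$. Otherwise let $\mu,a$ and $\mu',a'$ be the old and new values of $\mu_r$ and $\sum_{E_r}U_{rk}^2(1-y_k^2)$. Since $\sqrt{a'}\le\mu'\le\mu$ and $a'\le a$,

$$
\mu'+a'/\mu'\le\mu+a'/\mu\le\mu+a/\mu .
$$

So $s_r$ does not decrease, and the nonnegative matrix $T$ does not increase in any entry. Hence neither $\|T\|$ nor $\Theta=10\sum_{k\ge0}\mathbf 1^\top(10T)^k\mathbf 1$ increases. The other effects of (C1) only remove nonnegative terms.

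Rule (C3) removes the term $1/g_j^\sigma>1/2$ and changes $W_\sigma$ by at most $\eta$. Beforehand, $W_\sigma\succeq I/\Phi_0$ and $g_k^\sigma\ge1/\Phi_0$. Therefore $W_\sigma^{-1}$ and each $q_k^\sigma$ change by at most $2\eta\Phi_0^2$. Each remaining $g_k^\sigma$ changes by at most $3\beta\eta\Phi_0^2\le1/(2\Phi_0)$. The remaining terms thus increase by at most $2m\eta\Phi_0^2+6n\beta\eta\Phi_0^4<1/2$ in total. ∎

**Lemma A.3.** At a clean admissible state with $V\ne\emptyset$, either $\|\nabla\Phi\|\ge1/4$ or $\nabla^2\Phi$ has an eigenvalue at most $-2$.

*Proof.* Assume $\|\nabla\Phi\|<1/4$ and put $N=|V|$. Dots denote derivatives along a line with direction $(\dot y,\dot w^+,\dot w^-)$. The last two sums in $\Phi$ have Hessian $-2I$. It therefore suffices to find a nonzero direction with $\ddot\Psi_\pm\le0$ and $\ddot\Theta\le0$.

*The matrix part.* Fix $\sigma$ and omit it from the notation, with sums taken over $V_\sigma$. Put

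$$
X=W^{-1},\quad\gamma_j=g_j^{-2}>\tfrac14,\quad P=X\Big(I+\beta\sum_k\gamma_k\sqrt{w_k}\,v_kv_k^\top\Big)X,\quad\pi_j=v_j^\top Pv_j .
$$

Since $\partial q_k/\partial w_j=-(v_k^\top Xv_j)^2$,

$$
\frac{\partial\Phi}{\partial w_j}=\gamma_j\Big(1+\frac{\beta q_j}{2\sqrt{w_j}}\Big)-\pi_j-2w_j .
$$

This exceeds $-1/4$, so

$$
\pi_j\le\gamma_j\Big(2+\frac{\beta q_j}{2\sqrt{w_j}}\Big). \tag{A.1}
$$

Let $F=\sum_j\dot w_jv_jv_j^\top$. Then $\dot q_j=-v_j^\top XFXv_j$ and $\ddot q_j=2v_j^\top XFXFXv_j$. By Cauchy–Schwarz, $\dot q_j^2\le q_j\ddot q_j/2$. Applying the arithmetic–geometric mean inequality to the middle term below gives

$$
\big(q_j\sqrt{w_j}\big)^{\cdot\cdot}=\ddot q_j\sqrt{w_j}+\frac{\dot q_j\dot w_j}{\sqrt{w_j}}-\frac{q_j\dot w_j^2}{4w_j^{3/2}}\le2\ddot q_j\sqrt{w_j}-\frac{q_j\dot w_j^2}{8w_j^{3/2}} .
$$

Impose the $|V_\sigma|$ linear conditions $\dot g_j=0$. Then $(1/g_j)^{\cdot\cdot}=\beta\gamma_j(q_j\sqrt{w_j})^{\cdot\cdot}$. Also $(\operatorname{tr}X)^{\cdot\cdot}=2\operatorname{tr}(X^2FXF)\ge0$. Hence

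$$
\ddot\Psi\le4\operatorname{tr}(PFXF)-\frac\beta8\sum_j\frac{\gamma_jq_j}{w_j^{3/2}}\dot w_j^2=:\mathcal Q(\dot w)-\mathcal D(\dot w). \tag{A.2}
$$

The form $\mathcal Q$ is positive semidefinite, with $\mathcal Q_{jj}=4\pi_jq_j$. From $g_j>0$ we have $w_j<2$ and $\beta q_j\sqrt{w_j}<2$. So (A.1) gives

$$
\mathcal Q_{jj}\le\frac{32}\beta\Big(2w_j^{3/2}+\frac{\beta q_jw_j}2\Big)\mathcal D_{jj}\le\frac{160\sqrt2}\beta\,\mathcal D_{jj}\le\frac{\mathcal D_{jj}}{10}.
$$

By Lemma A.1, at most $N/10$ further linear conditions ensure $\ddot\Psi\le0$.

*The row part.* We have $\sum_r(\mu_r/s_r)^4=\mathbf 1^\top T\mathbf 1\le N/10$. So at most $N/10$ rows have $s_r<\mu_r$. Impose $\dot s_r=0$ for each of them.

By cleanliness, $\|p_r\|^2\le\mu_r^4/(4L^2)$, so $\operatorname{tr}T\le N/(40L^2)$. Thus at most $N/10$ eigenvalues of $T$ exceed $1/20$. Put $\zeta=Z\mathbf 1$, and require $\dot T\zeta$ to be orthogonal to the corresponding eigenvectors.

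With $\xi_r=\langle p_r,\zeta\rangle/s_r^2$, we have $\dot T\zeta=-4\sum_r(\xi_r\dot s_r/s_r)\,s_r^{-2}p_r$. Therefore

$$
2(\dot T\zeta)^\top Z(\dot T\zeta)\le40\|\dot T\zeta\|^2\le640\,\|T\|\sum_r\frac{\xi_r^2\dot s_r^2}{s_r^2}\le64\sum_r\frac{\xi_r^2\dot s_r^2}{s_r^2}.
$$

Moreover,

$$
\ddot\Theta=\zeta^\top\ddot T\zeta+2(\dot T\zeta)^\top Z(\dot T\zeta),\qquad\zeta^\top\ddot T\zeta=\sum_r\xi_r^2\Big(\frac{20\dot s_r^2}{s_r^2}-\frac{4\ddot s_r}{s_r}\Big),
$$

and $\ddot s_r=(2L/\mu_r)\sum_{E_r}U_{rj}^2\dot y_j^2$. It follows that

$$
\ddot\Theta\le84\sum_{r:\,s_r\ge\mu_r}\frac{\xi_r^2\dot s_r^2}{s_r^2}-8L\sum_r\frac{\xi_r^2}{\mu_rs_r}\sum_{j\in E_r}U_{rj}^2\dot y_j^2=:\mathcal Q(\dot y)-\mathcal D(\dot y). \tag{A.3}
$$

For $j\in E_r$, cleanliness gives $|\partial s_r/\partial y_j|\le|U_{rj}|(1+2L|U_{rj}|/\mu_r)\le2|U_{rj}|$. Hence $\mathcal Q_{jj}\le\frac{336}{8L}\mathcal D_{jj}=\mathcal D_{jj}/10$. By Lemma A.1, at most $N/10$ further conditions ensure $\ddot\Theta\le0$.

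In total we have imposed at most $|V_+|+|V_-|+N/2$ homogeneous linear conditions on $|V_+|+|V_-|+N$ variables. A nonzero solution exists. ∎

**Running time.** Consider a clean admissible state with $\Phi\le\Phi_0$. Each admissibility condition holds with an inverse-polynomial margin:

$$
1-|y_j|>\tfrac1n,\quad w_j^\sigma>\eta,\quad g_j^\sigma\ge\tfrac1{\Phi_0},\quad\|W_\sigma^{-1}\|\le\Phi_0,\quad\|Z\|\le\Phi_0,\quad s_r>\tfrac1n .
$$

Here $\|Z\|\le\Theta$ because $Z$ is entrywise nonnegative. The last bound follows from $U_{rj}^4/s_r^4\le T_{jj}<1$ for $j\in E_r$. Also $\mu_r>1/n$, and all quantities defining $\Phi$ are polynomially bounded.

The function $\Phi$ is built from these quantities by sums, products, square roots and inverses, with a fixed depth of nesting. Hence there is a fixed polynomial $\Pi=\Pi(m,n,n')\ge1$ with two properties. The ball of radius $1/\Pi$ about the state is admissible, and on it the second and third derivatives of $\Phi$ have norm at most $\Pi$.

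While $V\neq\emptyset$, take a step of length $\lambda=1/(4\Pi)$ and then clean up. The direction is chosen as follows.

- If $\|\nabla\Phi\|\ge1/4$, move against the gradient. The energy falls by at least $\lambda/4-\Pi\lambda^2/2=\lambda/8$.
- Otherwise $\nabla^2\Phi+I$ is not positive semidefinite, by Lemma A.3. Symmetric Gaussian elimination finds a unit direction of curvature below $-1$. Orient it so that its slope is nonpositive. The energy falls by at least $\lambda^2/2-\Pi\lambda^3/6\ge\lambda^2/4$.

We also clean up before the first step. By Lemma A.2 and $\Phi\ge0$, we reach $V=\emptyset$ after $O(\Phi_0\Pi^2)$ steps. Let $\bar y$ be a nearest sign vector to the final $y$, so that $\|\bar y-y\|_\infty\le1/n$.

**The two bounds.** The inequality $w_j^\sigma\le1+\sigma y_j$ always holds. It follows from $g_j^\sigma>0$ while $j\in V_\sigma$. Afterwards either both sides are frozen or $w_j^\sigma=0$. So $W_\pm\succ0$ gives $\|\sum_jy_jv_jv_j^\top\|\le R$, and

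$$
\Big\|\sum_j\bar y_jv_jv_j^\top\Big\|\le R+1/n\le2R\le C_1\sqrt\tau .
$$

Since $s_r>0$ until $E_r$ becomes empty, each final offset satisfies $o_r<2L+3$. An entry deleted by (C2) lowers $\mu_r$ by at least $U_{rj}^2/(2\mu_r)\ge|U_{rj}|/(4L)$. The entries so deleted from row $r$ therefore have total absolute value at most $4L$. They are the only source of a difference between $(Uy)_r$ and $o_r$, so $(Uy)_r\le o_r+8L$. Passing to $\bar y$ and restoring the small entries cost at most $1$ each. The total is $10L+5=C_1$. ∎

### A.3 Exact delivery, global optimality and sharpness

*Proof of Theorem 3.1.* Set

$$
\kappa=\frac1{36C_1},\qquad\varepsilon=\frac1{(100C_1)^2},\qquad c_0=\frac{\kappa^2\varepsilon}8 . \tag{A.4}
$$

Let $G_0=G(x_J/(4\alpha))$. Since $(x_i-\alpha)^2\ge\alpha x_i/2$ for $x_i\ge2\alpha$, we have $G_0\succeq\frac{\kappa^2}2M(x,\rho)$. By (3), for $j\in J$,

$$
a_ja_j^\top\preceq4c_0M(x,\rho)\preceq\varepsilon G_0 .
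$$

All the vectors $a_j$ ($j\in J$) and $d_l$ lie in the range of $G_0$. Choose coordinates on that range in which $G_0=I$. This does not affect the updates of ESD, and it gives $\|a_j\|^2\le\varepsilon$ and $\|\kappa d_l\|\le1$.

Call one execution of Step 1 a *stage*. We prove two claims by induction. First, at the start of each stage all nonzero weights of both copies are at least $\delta/2$. Second, before each half of a stage,

$$
\tfrac12I\preceq G(\omega),\,G(\omega')\preceq2I,\qquad\text{and all nonzero weights are at least }\delta/4. \tag{A.5}
$$

Both claims hold initially.

*One half of a stage.* Write $G'=G(\omega')$. Apply Lemma 2.3 with $\tau=\delta\varepsilon$ and, for $j\in S$,

$$
v_j=\sqrt{\frac{\omega_j}2}\,a_j,\qquad U_{ij}=\frac{\omega_j\langle a_i,G'^{-1}a_j\rangle}{\sqrt{8\delta\varepsilon}},\qquad U_{lj}=\frac{\omega_j\langle\kappa d_l,G'^{-1}a_j\rangle}{\sqrt{8\delta}} . \tag{A.6}
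$$

There is one row for each $i\in\operatorname{supp}\omega'$ and one for each $d_l$.

The hypotheses on the $v_j$ follow from (A.5) and $\omega_j<\delta$. For any vector $a$,

$$
\sum_{j\in S}\omega_j^2\langle a_j,G'^{-1}a\rangle^2\le2\delta\|G'^{-1}a\|^2\le8\delta\|a\|^2,
$$

so every row of $U$ has norm at most $1$. For column $j$, put $g=G'^{-1}a_j$. Using $\omega_j<\delta<1$ and $\omega_i'\ge\delta/4$, its squared norm is at most

$$
\frac1{2\varepsilon}\Big(\sum_i\omega_i'\langle a_i,g\rangle^2+\kappa^2\sum_l\langle d_l,g\rangle^2\Big)=\frac{a_j^\top G'^{-1}a_j}{2\varepsilon}\le1 .
$$

Lemma 2.3 therefore applies. For $i\in\operatorname{supp}\omega'$ and all $l$ it gives

$$
\Big\|\sum_{j\in S}y_j\omega_ja_ja_j^\top\Big\|\le2C_1\sqrt{\delta\varepsilon},\qquad|\langle a_i,f\rangle|\le3C_1\sqrt{\delta\varepsilon}\le\tfrac14,\qquad\kappa^2|\langle d_l,f\rangle|\le3C_1\kappa\sqrt\delta . \tag{A.7}
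$$

*The induction.* In a stage, each copy undergoes one doubling and one correction. By (A.5) and (A.7), these change its matrix $G$ by at most $2C_1\sqrt{\delta\varepsilon}$ and $6C_1\sqrt{\delta\varepsilon}$ respectively. Over all stages,

$$
\sum\sqrt\delta\le\big(1-\sqrt{2/3}\big)^{-1}<6 .
$$

So the accumulated change never exceeds $48C_1\sqrt\varepsilon<1/2$, which proves the matrix bounds in (A.5). Likewise $|\theta_l|\le36C_1\kappa=1$.

The nonzero weights of the first copy are at least $\delta$ after its doubling, and at least $3\delta/4$ after its correction. Those of the second copy are at least $3\delta/8$ after its correction, and at least $3\delta/4$ after its doubling. Since $3\delta/4$ is half of the next value of $\delta$, the induction is complete.

*The output.* At termination $\delta\ge1$, so all nonzero weights are at least $1/2$. Hence $z_j\in\{0\}\cup[\alpha,\infty)$ for $j\in J$. If $x_i\ge2\alpha$, then $|\theta_l|\le1$ gives $z_i\ge\alpha$. Thus $z\in C_\alpha$.

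Each half of a stage changes the vector

$$
\sum_{j\in J}(\omega_j^1+\omega_j^2)a_j+\sum_l\theta_ld_l
$$

by $\sum_Sy_j\omega_ja_j-G'f=0$. It therefore keeps its initial value $\sum_Jx_jk_j$. This says that $(K(z-x))_r=-\theta_l\rho_r$, where $d_l=\rho_r\mathbf e_r$. Hence $|K(z-x)|\le\rho$. There are $O(\log(2+\alpha/x_{\min}))$ stages, each of polynomial cost. ∎

*Proof of Theorem 3.2.* In (i), Theorem 3.1 gives $Qz\ge Qx^*-(Qx^*-u)=u$ and $\|Az-Ax^*\|\le\|\rho_A\|$.

In (ii), let $x=(1-\vartheta)x^*+\vartheta\bar x$. Then $M(x,\vartheta\rho)\succeq\vartheta^2M(\bar x,\rho)$, so $\ell_j(x,\vartheta\rho)\le\bar\ell/\vartheta^2=c_0$. Theorem 3.1 gives $Qz\ge Qx-\vartheta\rho_Q\ge u$ and

$$
\|Az-b\|\le(1-\vartheta)v^*+\vartheta\|A\bar x-b\|+\vartheta\|\rho_A\| .
$$

If $\rho=0$, use $M(x,0)\succeq\vartheta M(\bar x,0)$ instead. ∎

*Proof of Theorem 3.3.* (i) Let $d=\operatorname{rank}K$. For almost every $x$, the vector $Kx$ lies in no subspace spanned by fewer than $d$ columns. Then $z$ has at least $d$ nonzero entries. By Lemma 2.2(ii),

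$$
\sum_jx_j=\sum_jz_j\ge\alpha d=\sum_jx_j\ell_j(x,0).
$$

(ii) Exact cover by three-element sets is NP-complete even when every element lies in exactly three sets [11]. Let $K$ be the element–set incidence matrix, $\alpha=1$ and $x=\frac13\mathbf 1$. Then $Kx=\mathbf 1$, and $\ell_j\le3$ by Lemma 2.2(i). The solutions $z\in C_\alpha$ of $Kz=\mathbf 1$ are exactly the indicator vectors of exact covers. ∎

### A.4 Gaussian beams

*Proof of Theorem 4.1(i).* In this proof $C$ denotes absolute constants. Put $\lambda(p)=\min\{N,r(p)^2\}$. Since $\sqrt\lambda$ is $1$-Lipschitz,

$$
\lambda(p)\le2\lambda(p')+2\|p-p'\|^2 . \tag{A.8}
$$

For an entire function $F$ on $\mathbb C^2$ and $a\in\mathbb Z^2$, let $\|F\|_a$ be the maximum of $|F|$ on the closed unit polydisc about $a$. A direct estimate gives

$$
\|\varphi(\cdot-s)^\nu\|_a\le Ce^{-\|a-s\|^2/4}. \tag{A.9}
$$

**Claim.** There is an absolute $c_1>0$ such that, for each spot $s$ with $0<x_s<2\alpha$, some coefficients $\xi_{s'}$ satisfy

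$$
\alpha\sum_{s'}\frac{\xi_{s'}^2}{x_{s'}}\le\frac{c_0}2,\qquad\|\Delta_\nu\|_a\le Ce^{-c_1(\lambda(s)+\|a-s\|^2)}\quad(a\in\mathbb Z^2,\ \nu=1,2), \tag{A.10}
$$

where $\Delta_\nu=\varphi(\cdot-s)^\nu-\sum_{s'}\xi_{s'}\varphi(\cdot-s')^\nu$.

Write $\lambda=\lambda(s)$, $\Lambda=\sqrt{8/c_0}$ and $\lambda_0=4e^5\Lambda^2$. If $\lambda\le\lambda_0$, take $\xi=0$ and use (A.9).

Otherwise $r(s)>0$, so $N\alpha h^2\le x_s<2\alpha$ and $h^2<2/\lambda$. Choose an integer $q\ge1$ such that $H=qh$ lies in $[\Lambda/\sqrt\lambda,\,2\Lambda/\sqrt\lambda]$. Put $k=\lfloor e^{-5}H^{-2}\rfloor$. Then

$$
k\ge1,\qquad\lambda/(2\lambda_0)\le k\le\lambda,\qquad kH\le\sqrt\lambda/4 .
$$

*The coefficients.* For $o\in\{0,\frac1q,\dots,\frac{q-1}q\}$, let $L_i$ be the Lagrange weights for evaluation at $0$ from the nodes $(i+o)H$, $-k\le i<k$. We show that $\sum_iL_i^2\le2$. This is clear for $o=0$. For $o>0$,

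$$
\prod_{l=-k}^{k-1}|l+o|=o(1-o)\prod_{l=1}^{k-1}\big(l(l+1)+o(1-o)\big)\le e^{1/4}o(1-o)\,k!\,(k-1)! .
$$

Also $\prod_{l\ne i}|l-i|=(k+i)!\,(k-1-i)!\ge k!\,(k-1)!$. Hence $|L_i|\le e^{1/4}o(1-o)/|i+o|$. The bound now follows from $\sum_{i\in\mathbb Z}(i+o)^{-2}=\pi^2/\sin^2\pi o$ and $\sin\pi o\ge\pi o(1-o)$.

Average these $q$ rules, whose node sets are disjoint. This gives weights $\eta$ on $h\mathbb Z\cap[-kH,kH]$ with $\sum\eta^2\le2/q$ and $\sum|\eta|\le2\sqrt k$. Let $\xi$ be $\eta\otimes\eta$ translated to $s$. Its nodes lie within $\sqrt\lambda/2<r(s)$ of $s$, so $x_{s'}\ge N\alpha h^2$ at each of them. Therefore

$$
\alpha\sum_{s'}\frac{\xi_{s'}^2}{x_{s'}}\le\frac4{NH^2}\le\frac4{\Lambda^2}=\frac{c_0}2 .
$$

*The residual.* Let $\chi(w)=e^{-\nu(\zeta-w)^2/2}$ with $|\operatorname{Im}\zeta|\le1$. Cauchy's estimate on circles of radius $\sqrt k$ gives $|\chi^{(2k)}|/(2k)!\le e^{4k}k^{-k}$ on $\mathbb R$. By the Hermite–Genocchi remainder formula, each of the $q$ rules reproduces $\chi(0)$ with error at most

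$$
e^{4k}k^{-k}(kH)^{2k}=(e^4kH^2)^k\le e^{-k}.
$$

Since $\varphi^\nu$ is a product of two such factors and $|\chi(0)|\le e$, we get $\|\Delta_\nu\|_a\le Ce^{-k}$. This proves (A.10) when $\|a-s\|^2\le\lambda$.

When $\|a-s\|^2>\lambda$, every node is at distance at least $\|a-s\|/2$ from $a$. Then (A.9) gives $\|\Delta_\nu\|_a\le C(1+4k)e^{-\|a-s\|^2/16}$, and $k\le\lambda<\|a-s\|^2$ again yields (A.10). The claim is proved.

*Conclusion.* Take as rows the Taylor coefficients

$$
x\mapsto\partial^\gamma D_\nu[x](a)/\gamma!\qquad(a\in\mathbb Z^2,\ \gamma\in\mathbb N_0^2,\ \nu=1,2),
$$

with tolerances $\rho_a=C_2\alpha e^{-c_1\lambda(a)/4}$. By Parseval's identity, the squared Taylor coefficients of $\Delta_\nu$ at $a$ sum to at most $\|\Delta_\nu\|_a^2$. By (A.8) and (A.10),

$$
\alpha^2\sum_{a,\nu}\frac{\|\Delta_\nu\|_a^2}{\rho_a^2}\le\frac C{C_2^2}\sum_ae^{-c_1\|a-s\|^2}\le\frac{c_0}2
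$$

for a large absolute constant $C_2$. Lemma 2.2(i) now gives (3) for every finite set of rows. Theorem 3.1 supplies a deliverable plan, supported in $\operatorname{supp}x$, that meets those tolerances.

The set of such plans is compact once a row with $\gamma=0$ is included, because that row has positive entries. By the finite intersection property, one plan $z$ meets all the tolerances. For $p\in\mathbb R^2$, expand about a nearest point $a\in\mathbb Z^2$:

$$
|D_\nu[z-x](p)|\le\rho_a\sum_\gamma2^{-|\gamma|}=4\rho_a .
$$

Finally, $\lambda(a)\ge(\lambda(p)-1)/2$ by (A.8). ∎

*Proof of Theorem 4.1(ii).* We test the plan against a nonnegative function peaked at the spot, as in classical upper bounds for quadrature weights. Assume $s_0=0$ and put $q=\lceil\sqrt{80N}\rceil$, so that $q^2\le100N$. Define

$$
\phi(s)=e^{-\|s\|^2/4}\,\Big|q^{-2}\sum_{k\in\{1,\dots,q\}^2}e^{\mathrm i\langle k,s\rangle}\Big|^2 .
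$$

Then $\phi\ge0$, $\phi(0)=1$, and

$$
\int\phi\le4\pi q^{-2}\sum_{k\in\mathbb Z^2}e^{-\|k\|^2}\le\frac{40}{q^2}\le\frac1{2N}.
$$

Completing the square shows that

$$
e^{-\|s\|^2/4}e^{\mathrm i\langle k,s\rangle}=\frac{e^{\|k\|^2}}\pi\int\varphi(p-s)\,\varphi(p)\,e^{2\mathrm i\langle k,p\rangle}\,dp .
$$

The function $\phi$ is an average of such terms with $\|k\|^2\le2q^2$. Hence $\phi=\varphi*\psi$ for a function $\psi$ with $|\psi|\le\pi^{-1}e^{2q^2}\varphi$, and $\int\phi=2\pi\int\psi$. It follows that

$$
\int\big(D_1[z]-2\pi N\alpha\big)\psi=\sum_sz_s\phi(s)-N\alpha\int\phi\ge\alpha-\frac\alpha2 .
$$

Therefore $\int|D_1[z]-2\pi N\alpha|\,\varphi\ge\frac\pi2\alpha e^{-2q^2}\ge\alpha e^{-200N}$. ∎
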